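\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The optimal sample region for the generalized simplex gradient in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an isoperimetric inequality for the generalized simplex gradient (GSG). Among all densely sampled regions of a given volume, and all reference points, the ball centred at the reference point is the unique minimizer of the worst-case error. This holds in every dimension, with exact constants, for functions with Lipschitz gradient and for functions with Lipschitz Hessian. For a Lipschitz gradient and bounded noise, the GSG over a sphere is exactly optimal among all linear formulas. For convex regions we also give dimension-free estimates that describe how the error depends on the reference point.
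\end{abstract}

\section{Introduction}

Many algorithms of Derivative-Free Optimization (DFO) replace the gradient by the slope of an affine model fitted to function values. Interpolation at $n+1$ points gives the \emph{simplex gradient} \cite{Kelley}. A least-squares fit to any number of points gives the \emph{generalized simplex gradient} (GSG) \cite{CSV,Regis}. The classical error bounds for the GSG involve the number of points, the sampling radius and the conditioning of the sample set.

The behaviour of the GSG as the points fill a fixed region was studied for an interval in \cite{BHJ}, and for hyperrectangles and balls by Hare, Jarry-Bolduc and Planiden \cite{HJP}. They obtain upper bounds on the limiting error, called error bounds \emph{ad infinitum}. They ask how to treat other regions, whether bounds can be transported by a bijection, and what happens when the reference point is moved.

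Behind these questions lies a design problem: which region should be sampled? Upper bounds alone cannot decide this. Our main result, Theorem~\ref{thm:main}, solves it. Let $K\subset\R^n$ be any bounded measurable set with the volume of a ball of radius $r$, and let the reference point be arbitrary. Let $\Er_1(K)$ and $\Er_2(K)$ be the worst-case limiting errors over functions with $1$-Lipschitz gradient and $1$-Lipschitz Hessian, respectively. Then, with explicit constants $a_p<1$,
\[
\Er_p(K)\ \ge\ a_p\,\frac{n+2}{n+2+p}\,r^p,\qquad p\in\{1,2\},
\]
and equality holds only for the ball centred at the reference point. No convexity, connectedness or symmetry is assumed. On a mesh, volume counts function evaluations, and we deduce that the best $N$-point stencil is asymptotically a ball.

With noisy function values, the size of the region can be left free and the comparison can be widened. Suppose that $\nabla f$ is $L$-Lipschitz and the noise is at most $\varepsilon$. Theorem~\ref{thm:linear} shows that no linear formula, on any number of points, is more accurate than the GSG over a sphere. The optimal error is found exactly in each dimension. It is asymptotic to $2(2n/\pi)^{1/4}\sqrt{L\varepsilon}$.

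Finally, we treat the questions of \cite{HJP} for convex regions. The dependence on the reference point is not monotone. On a hypercube the error has the same order at the centre and at a vertex, and is larger by a factor of order $\sqrt n$ at the centre of a facet.

Several lines of earlier work are close to ours. Sample sets are optimized for a given Hessian and random noise in \cite{LPKJ}. Optimal regression kernels under random noise are found in \cite{Fan}, and sharp bounds for linear extrapolation in \cite{CWY}. The GSG over a sphere is the smoothed gradient of \cite{FKM}, which is compared with finite differences in \cite{BCCS}. That it amplifies noise by a factor of order $\sqrt n$ is known \cite{RL}, so the novelty in Theorem~\ref{thm:linear} is the exact value and the exact optimality. That theorem is a multivariate case of Stechkin's problem of optimal numerical differentiation \cite{Stechkin,AA}, and we follow his method of pairing a formula with an extremal function. We know of no earlier solution of either extremal problem for $n\ge2$.

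Section~\ref{sec:prel} sets up the problem. Section~\ref{sec:ball} computes the error over spheres and balls and gives a lower bound valid for all sample sets. Section~\ref{sec:iso} proves the isoperimetric inequality, Section~\ref{sec:noise} deals with noise, and Section~\ref{sec:convex} with convex regions. Open questions are collected in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We assume $n\ge2$ and place the reference point at the origin. Moving the reference point therefore amounts to translating the sample set. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The ball of radius $r$ about the origin is $B_r$, and $|K|$ is the volume of $K$. A \emph{region} is a bounded measurable set of positive volume, considered up to null sets. The random vectors $\Theta$ and $U$ are uniform on the unit sphere and independent of everything else. Given a unit vector $u$, the \emph{axial coordinates} of $x$ are
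\[
t=u^\top x,\qquad \rho=\|x-tu\|.
\]
We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

\subsection{Definitions and minor results}

\begin{definition}[GSG over a distribution]
A \emph{sampling vector} is a bounded random vector $X\in\R^n$ for which $M=\E XX^\top$ is nonsingular. The GSG of $f$ over $X$ is
\[
G_Xf=M^{-1}\,\E\big[X\,(f(X)-f(0))\big].
\]
The \emph{leverage} of a point $x$ is $\ell(x)=x^\top M^{-1}x$. It satisfies $\E\,\ell(X)=n$.
\end{definition}

If $X$ is uniform on the columns of a matrix $S$ of full row rank, then $G_Xf$ is the usual GSG $(S^\dagger)^\top\delta_f$, where $\delta_f$ lists the differences $f(Se_j)-f(0)$. Suppose that finite sample sets stay bounded and that their empirical distributions converge weakly to the law of $X$. Then their GSGs converge to $G_Xf$ for every continuous $f$, since both expectations converge. Thus $G_Xf$ is also the GSG ad infinitum. When $X$ is uniform on a region or a finite set $K$, we write $K$ in place of $X$. Cartesian grids on a convex region lead to the uniform distribution, but unweighted polar grids do not.

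\begin{definition}[Worst-case error]
Let $\F_1$ be the set of $f:\R^n\to\R$ with $1$-Lipschitz gradient, and $\F_2$ the set of those with $1$-Lipschitz Hessian. For $p\in\{1,2\}$ and $\varepsilon\ge0$, let
\[
\Er_p(X;\varepsilon)=\sup\big\{\|G_X(f+\eta)-\nabla f(0)\|:\ f\in\F_p,\ \eta\text{ Borel},\ |\eta|\le\varepsilon\big\},
\qquad \Er_p(X)=\Er_p(X;0).
\]
\end{definition}

For Lipschitz constant $L$, the worst-case error is $L\,\Er_p(X;\varepsilon/L)$. The GSG is exact on affine functions, so we may always assume $f(0)=0$ and $\nabla f(0)=0$. For an invertible matrix $A$, the definition gives
\begin{equation}\label{eq:lin}
G_{AX}f=A^{-\top}G_X(f\circ A).
\end{equation}
We denote the GSG over the sphere of radius $r$ by $D_rf=\frac nr\E[\Theta f(r\Theta)]$. By the divergence theorem,
\begin{equation}\label{eq:div}
D_rf=\frac1{|B_r|}\int_{B_r}\nabla f\,dx\qquad(f\in\mathcal C^1).
\end{equation}
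If $X$ is rotation invariant, then conditioning on $\|X\|$ gives
\begin{equation}\label{eq:mix}
G_Xf=\frac{\E\big[\|X\|^2D_{\|X\|}f\big]}{\E\|X\|^2}=\frac1n\,\E\big[\ell(X)\,D_{\|X\|}f\big].
\end{equation}
Here and below, terms with $X=0$ are read as zero.

\begin{lemma}\label{lem:avg}
Let $k_u(x)$ be a locally bounded Borel function of $u^\top x$ and $\|x\|$. Then $\psi(r)=u^\top D_rk_u$ does not depend on the unit vector $u$, and
\[
\E\,[U\,k_U(x)]=\frac{\psi(\|x\|)}{n}\,x\qquad(x\ne0).
\]
\end{lemma}

\begin{proof}
Write $x=r\theta$ with $\|\theta\|=1$. The left-hand side is fixed by every orthogonal map that fixes $\theta$, so it is a multiple of $\theta$. Since $U^\top\theta$ and $u^\top\Theta$ have the same law, the multiple is $\E[u^\top\Theta\,k_u(r\Theta)]=r\psi(r)/n$.
\end{proof}

\section{The exact error ad infinitum over a sphere and a ball}\label{sec:ball}

In this section, we construct functions that are worst for all spheres at once. Three constants will appear:
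\[
a_0=n\,\E|\Theta_1|,\qquad
a_1=\frac n{n+1}\,\E\max\Big\{|\Theta_1|,\sqrt{1-\Theta_1^2}\Big\},\qquad
a_2=\frac{\kappa_n}{2(n+2)},
\]
where
\[
\kappa_n=\Big(\frac{n+2}3\Big)^{3/2}\quad(n\le10),\qquad \kappa_n=n-2\quad(n\ge10).
\]
Both $a_1$ and $a_2$ lie in $[\frac16,1)$. As $n\to\infty$, we have $a_0\sim\sqrt{2n/\pi}$, $a_1\to1$ and $a_2\to\frac12$.

\begin{lemma}\label{lem:lift}
Let $\Phi:\R\to\R$ be odd with $1$-Lipschitz derivative. In axial coordinates, let
\[
F_u(x)=\tfrac12\big(\Phi(t+\rho)+\Phi(t-\rho)\big).
\]
Then $F_u\in\F_1$, $F_u(0)=0$ and $\nabla F_u(0)=\Phi'(0)u$.
\end{lemma}

\begin{proof}
By mollification we may assume that $\Phi$ is smooth. The $\rho$-derivative vanishes on the axis $\rho=0$, so $\nabla F_u$ is continuous and has the stated value at $0$. Off the axis, the eigenvalues of $\nabla^2F_u$ are
\[
\Phi''(t+\rho),\qquad \Phi''(t-\rho),\qquad \frac{\Phi'(t+\rho)-\Phi'(t-\rho)}{2\rho},
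\]
the last with multiplicity $n-2$. They all lie in $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:ext}
For $p\in\{1,2\}$ there is a function $h_u\in\F_p$ of $u^\top x$ and $\|x\|$, with $h_u(0)=0$ and $\nabla h_u(0)=0$, such that for all $f\in\F_p$ and $r>0$,
\[
u^\top\big(D_rf-\nabla f(0)\big)\le u^\top D_rh_u=a_pr^p .
\]
\end{lemma}

\begin{proof}
\emph{The case $p=1$.} Apply Lemma~\ref{lem:lift} with $\Phi(s)=s|s|/2$. This gives
\[
h_u(x)=\begin{cases}t\rho,&|t|\le\rho,\\ \sgn(t)\|x\|^2/2,&|t|\ge\rho.\end{cases}
\]
Its derivative along $u$ is $\max\{|t|,\rho\}$, so \eqref{eq:div} yields $u^\top D_rh_u=a_1r$.

Let $f\in\F_1$ with $f(0)=0$ and $\nabla f(0)=0$. Pair each point $x$ of the sphere with its reflection $\bar x=x-2tu$. Since $h_u(\bar x)=-h_u(x)$, it suffices to prove
\begin{equation}\label{eq:pair}
f(x)-f(\bar x)\le2h_u(x)\qquad(t>0).
\end{equation}
For $t\ge\rho$, this follows from $|f|\le\|\cdot\|^2/2$. For $0<t<\rho$, write $x=tu+\rho v$ and set
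\[
g(y,z)=f\Big(y\,\frac{v+u}{\sqrt2}+z\,\frac{v-u}{\sqrt2}\Big),\qquad
\alpha=\frac{\rho+t}{\sqrt2},\qquad\beta=\frac{\rho-t}{\sqrt2}.
\]
Then $f(x)=g(\alpha,\beta)$ and $f(\bar x)=g(\beta,\alpha)$. In one variable, linear extrapolation from the nodes $0,\beta$ to $\alpha$ has error at most $\alpha(\alpha-\beta)/2$. Hence
\begin{align*}
g(\alpha,\beta)&\le\tfrac\alpha\beta\,g(\beta,\beta)-\tfrac{\alpha-\beta}\beta\,g(0,\beta)+\tfrac12\alpha(\alpha-\beta),\\
g(\beta,\alpha)&\ge\tfrac\alpha\beta\,g(\beta,\beta)-\tfrac{\alpha-\beta}\beta\,g(\beta,0)-\tfrac12\alpha(\alpha-\beta).
\end{align*}
Subtract, and use $g(\beta,0)-g(0,\beta)\le\beta^2$. We obtain $f(x)-f(\bar x)\le\alpha^2-\beta^2=2t\rho$, which is \eqref{eq:pair}.

\emph{The case $p=2$.} By a theorem of Banach \cite{Banach}, the norm of a symmetric trilinear form $T$ on $\R^n$ equals $\max_{\|z\|=1}|T(z,z,z)|$. We claim that
\begin{equation}\label{eq:kappa}
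\max_{\|T\|\le1}\ \sum_{i=1}^nT(u,e_i,e_i)=\kappa_n .
\end{equation}
After averaging over the orthogonal maps that fix $u$, we may assume $T(x,x,x)=at^3+3bt\rho^2$. The objective is then $a+(n-1)b$. The constraint is $|P|\le1$ on $[0,1]$, where $P(t)=at^3+3bt(1-t^2)$.

For $n\le10$, let $t_0=\sqrt{3/(n+2)}\ge\frac12$. Then $a+(n-1)b=t_0^{-3}P(t_0)\le\kappa_n$. Equality holds for $P(t)=\frac12\big(3t/t_0-(t/t_0)^3\big)$, which satisfies the constraint. For $n\ge10$,
\[
a+(n-1)b=\tfrac{8(n-1)}9P(\tfrac12)-\tfrac{n-10}9P(1)\le n-2,
\]
with equality for $P(t)=3t-4t^3$. This proves \eqref{eq:kappa}.

Let $h_u(x)=T(x,x,x)/6$ for the maximizer just found. If $f\in\F_2$ is smooth, then the Laplacian of $\partial_uf$ is at most $\kappa_n$ by \eqref{eq:kappa}. So $\partial_uf-\kappa_n\|x\|^2/(2n)$ is superharmonic, and its mean over $B_r$ is at most $\partial_uf(0)$. By \eqref{eq:div}, $u^\top(D_rf-\nabla f(0))\le a_2r^2$. For $f=h_u$ the function is harmonic and equality holds. Mollification extends the inequality to all of $\F_2$.
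\end{proof}

Averaging the extremal functions over $u$ gives a lower bound for every sample set.

\begin{theorem}[Lower bound for the GSG]\label{thm:lower}
For every sampling vector $X$, $p\in\{1,2\}$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:lower}
\Er_p(X;\varepsilon)\ \ge\ \frac1n\,\E\Big[\ell(X)\Big(a_p\|X\|^p+\frac{a_0\varepsilon}{\|X\|}\Big)\Big].
\end{equation}
Equality holds if $X$ is rotation invariant. In particular, the error over the sphere of radius $r$ is $a_pr^p+a_0\varepsilon/r$, and
\begin{equation}\label{eq:ball}
\Er_p(B_r;\varepsilon)=\frac{n+2}{n+2+p}\,a_pr^p+\frac{n+2}{n+1}\,\frac{a_0\varepsilon}r .
\end{equation}
\end{theorem}

\begin{proof}
Let $k_u=h_u+\varepsilon\sgn(u^\top x)$. Then $\psi(r)=u^\top D_rk_u=a_pr^p+a_0\varepsilon/r$. By Lemma~\ref{lem:avg},
\[
\Er_p(X;\varepsilon)\ge\E\big[U^\top G_Xk_U\big]=\E\big[(M^{-1}X)^\top U\,k_U(X)\big]=\frac1n\,\E\big[\ell(X)\psi(\|X\|)\big].
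\]
Conversely, $|\eta|\le\varepsilon$ implies $u^\top D_r\eta\le a_0\varepsilon/r$ for every unit vector $u$. With Lemma~\ref{lem:ext}, this shows that the error of $D_r$ is at most $\psi(r)$. Equality for rotation invariant $X$ now follows from \eqref{eq:mix}. For $B_r$, the weight of the radius $s$ in \eqref{eq:mix} is $(n+2)s^{n+1}r^{-n-2}\,ds$, which gives \eqref{eq:ball}.
\end{proof}

\begin{example}
In $\R^2$, we have $\Er_1(B_r)=\frac{16\sqrt2}{15\pi}r$ and $\Er_2(B_r)=\frac2{9\sqrt3}r^2$. In every dimension $\Er_2(B_r)<r^2/2$, whereas the error bound ad infinitum of \cite{HJP} has order $nr^2$.
\end{example}

\section{The optimal region of a given volume}\label{sec:iso}

By Theorem~\ref{thm:lower}, $\Er_p(X)\ge a_pJ_p(X)$, where
\[
J_p(X)=\frac1n\,\E\big[\ell(X)\|X\|^p\big].
\]
We now minimize $J_p$ over regions. Moving mass towards the origin need not decrease $J_p$, because the weight $\ell$ depends on the region. We remove this dependence by deforming the region with a fractional power of $M$.

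\begin{proposition}\label{prop:J}
Let $p\in\{1,2\}$, let $K$ be a region with $|K|=|B_r|$, and let $\alpha(K)=|K\triangle B_r|/|B_r|$. There is $c_n>0$, depending only on $n$, such that
\[
J_p(K)\ge\frac{n+2}{n+2+p}\,r^p\big(1+c_n\alpha(K)^2\big).
\]
\end{proposition}

\begin{proof}
By scaling, assume $r=1$. Put $\lambda=(n+2)/(n+2+p)$. Constants in this proof may depend on $n$.

Write $M^{-1/(2+p)}=dA$ with $d>0$ and $\det A=1$. Then $Z=AX$ is uniform on $AK$, which has the volume of $B_1$. Jensen's inequality in an eigenbasis of $A$ gives $(\theta^\top A^2\theta)^{(2+p)/2}\le\theta^\top A^{2+p}\theta$ for unit vectors $\theta$. Hence
\[
\ell(x)\|x\|^p\ge d^{2+p}\|Ax\|^{2+p}\qquad(x\in\R^n).
\]
Moreover, $\E\|Z\|^2=\tr(A^2M)=d^{-2-p}\tr A^{-p}$. Eliminating $d$, we obtain
\begin{equation}\label{eq:two}
\frac{J_p(K)}\lambda\ \ge\ \frac{\tr A^{-p}}n\cdot\frac{\E\|Z\|^{2+p}}{\lambda\,\E\|Z\|^2}.
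\end{equation}
The first factor is at least $1$ by the arithmetic--geometric mean inequality.

For the second factor, let $\varphi(s)=s^{2+p}-\lambda s^2$. The integral of $\varphi(\|z\|)$ over $B_1$ is zero. The difference
\[
\varphi(s)-\varphi(1)=s^2(s^p-1)+(1-\lambda)(s^2-1)
\]
has the sign of $s-1$ and modulus at least $(1-\lambda)|s-1|$. Since $|AK\setminus B_1|=|B_1\setminus AK|$, it follows that
\begin{equation}\label{eq:bath}
\E\|Z\|^{2+p}-\lambda\E\|Z\|^2
=\frac1{|B_1|}\int_{AK\triangle B_1}\big|\varphi(\|z\|)-\varphi(1)\big|\,dz
\ \ge\ c\,|AK\triangle B_1|^2 .
\end{equation}
The last step holds because at least half of $AK\triangle B_1$ lies at distance at least $c'|AK\triangle B_1|$ from the unit sphere. So the second factor in \eqref{eq:two} is also at least $1$, and $J_p(K)=\lambda(1+\delta)$ with $\delta\ge0$.

It remains to show $\alpha(K)^2\le C\delta$. As $\alpha(K)\le2$, we may assume $\delta\le1$. Each factor in \eqref{eq:two} is at most $1+\delta$. For the second factor, Jensen's inequality then gives $(\E\|Z\|^2)^{p/2}\le2$, and \eqref{eq:bath} yields $|AK\triangle B_1|\le C\sqrt\delta$. For the first, the eigenvalues $\beta_i$ of $A$ satisfy
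\[
\sum_i\big(\beta_i^{-p}-1+p\log\beta_i\big)=\tr A^{-p}-n\le n\delta .
\]
The function $\beta^{-p}-1+p\log\beta$ is positive except at its nondegenerate minimum $\beta=1$, and it tends to infinity at $0$ and $\infty$. Hence $\|A^{\pm1}-\id\|\le C\sqrt\delta$. Therefore
\[
|K\triangle B_1|\le|AK\triangle B_1|+|A^{-1}B_1\triangle B_1|\le C\sqrt\delta.\qedhere
\]
\end{proof}

Our main result follows at once.

\begin{theorem}[Isoperimetric inequality for the GSG]\label{thm:main}
Let $p\in\{1,2\}$, and let $K$ be a region with $|K|=|B_r|$. Then
\[
\Er_p(K)\ \ge\ \big(1+c_n\alpha(K)^2\big)\,\Er_p(B_r),
\qquad\text{where}\qquad
\Er_p(B_r)=a_p\,\frac{n+2}{n+2+p}\,r^p .
\]
In particular, the ball centred at the reference point is the unique optimal region of its volume.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:lower}, for $\varepsilon=0$, with Proposition~\ref{prop:J}.
\end{proof}

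The exponent $2$ cannot be lowered. To see this, move the outer shell of $B_1$ of thickness $s$ to just outside $B_1$, keeping its volume. Then $\alpha(K)$ has order $s$. The region is rotation invariant, so \eqref{eq:lower} and \eqref{eq:two} are equalities, and \eqref{eq:bath} shows that the error grows by $O(s^2)$.

The inequality also determines the best finite sample sets on a mesh, asymptotically. In the next result, implied constants depend only on $n$.

\begin{corollary}[Optimal stencils]\label{cor:mesh}
Define $r$ by $|B_r|=N$. As $N\to\infty$, the infimum of $\Er_1(S)$ over all $N$-point sets $S\subset\mathbb Z^n$ that span $\R^n$ is
\[
a_1\,\frac{n+2}{n+3}\,r+O(1).
\]
If $S$ is optimal up to $O(1)$, then the union $K$ of the unit cubes centred at its points satisfies $\alpha(K)=O(r^{-1/2})$.
\end{corollary}

\begin{proof}
Let $S_0$ consist of $N$ lattice points nearest to the origin. The union of its cubes lies between two balls of radii $r\pm O(1)$. For $f\in\F_1$ with $f(0)=0$ and $\nabla f(0)=0$, the map $xf(x)$ has size $O(r^3)$ and Lipschitz constant $O(r^2)$ on $B_{2r}$. Its means over $S_0$ and $B_r$ therefore differ by $O(r^2)$. Similarly, the moment matrix of $S_0$ is $\frac{r^2}{n+2}\id+O(r)$. Hence $\Er_1(S_0)=\Er_1(B_r)+O(1)$.

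Now let $X$ be uniform on any $S$ with $\Er_1(S)\le\Er_1(B_r)+O(1)$. If $v$ is a unit leading eigenvector of $M$, then
\[
nJ_1(S)\ge\E|v^\top X|^3/\|M\|\ge\|M\|^{1/2}.
\]
Thus $\|M\|=O(r^2)$. Let $X'=X+Y$, where $Y$ is independent of $X$ and uniform on $[-\frac12,\frac12]^n$. Then $X'$ is uniform on $K$, its moment matrix is $M'=M+\frac1{12}\id$, and its leverage satisfies $\ell'\le\ell$.

A volume-preserving linear map makes $M'$ scalar, and $B_r$ minimizes the mean of $\|x\|^2$ among regions of its volume. So $\det M'\ge(r^2/(n+2))^n$, and consequently $\|M'^{-1}\|=O(r^{-2})$. Using $\|X'\|\le\|X\|+\sqrt n/2$, we get
\[
nJ_1(K)\le\E\big[\ell'(X)\|X\|\big]+\tfrac1{12}\tr(M'^{-1})\,\E\|X\|+\tfrac12n^{3/2}\le nJ_1(S)+O(1).
\]
By Proposition~\ref{prop:J}, $\Er_1(S)\ge(1+c_n\alpha(K)^2)\Er_1(B_r)-O(1)$. Both claims follow.
\end{proof}

\section{The optimal formula for noisy function values}\label{sec:noise}

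When $\varepsilon>0$, small regions are penalized, so no constraint on the volume is needed. We first compare sample sets for the GSG.

\begin{corollary}\label{cor:noise}
Let $\varepsilon>0$ and $p\in\{1,2\}$. Among all sampling vectors, $\Er_p(X;\varepsilon)$ is minimized by the uniform distribution on a sphere. Among regions that are star-shaped about the reference point, it is minimized uniquely by a centred ball.
\end{corollary}

\begin{proof}
The right-hand side of \eqref{eq:lower} is an average of errors over spheres, which proves the first claim. If $X$ is uniform on a star-shaped region, then $X=RY$, where $Y$ is the endpoint of the radial segment through $X$, and $R$ is independent of $Y$ with density $ns^{n-1}$ on $[0,1]$. Integrating over $R$ turns the right-hand side of \eqref{eq:lower} into
\[
\E\big[\ell(Y)\,\Er_p(B_{\|Y\|};\varepsilon)\big]\big/\,\E\,\ell(Y).
\]
The second claim follows, since \eqref{eq:ball} has a unique minimizer in $r$.
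\end{proof}

A \emph{linear formula} is a map $Wf=\int f\,dw$, where $w$ is a finite $\R^n$-valued Borel measure with compact support. This includes finite differences of every order and gradients of polynomial interpolation and regression models. Such formulas can cancel errors between different radii, so the functions $h_u$ no longer suffice. We need a function whose slope can be hidden by the noise on every sphere simultaneously.

\begin{lemma}\label{lem:hide}
Let $\gamma=2a_1$. There is a function $\Phi$ as in Lemma~\ref{lem:lift}, with $\Phi'(0)=\gamma$, for which $H(r)=r\,u^\top D_rF_u$ satisfies $0\le H(r)\le a_1$ for all $r>0$.
\end{lemma}

\begin{proof}
Let $(t,\rho)$ be the axial coordinates of a uniform point of $B_1$, and let $V=|t\pm\rho|$ with an independent fair sign. Then $0\le V\le\sqrt2$ and $\E V=\E\max\{|t|,\rho\}=a_1$. Since $\Phi'$ is even, \eqref{eq:div} gives
\[
H(r)=r\,\E\,\Phi'(rV).
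\]
The pair $(t,\pm\rho)$ has density proportional to $\rho^{n-2}$ on the unit disc. Integrating along chords perpendicular to $(1,1)$ shows that the density $g$ of $V$ satisfies
\begin{equation}\label{eq:dens}
g\big(\sqrt2\sin(\tfrac\pi4-\omega)\big)\ \propto\ \cos^{n-1}\omega+\sgn(\omega)|\sin\omega|^{n-1},\qquad|\omega|\le\tfrac\pi4 .
\end{equation}

\emph{The case $n\ge4$.} We first check that $\gamma>\sqrt2$. For $n=4$, direct integration gives $a_1=8\sqrt2/(5\pi)>0.72$. In general, $\rho^2$ has the beta distribution with parameters $\frac{n-1}2$ and $\frac32$, so $\E\rho$ increases with $n$. Evaluating it at $n=5$ gives $a_1\ge\E\rho\ge15\pi/64>0.73$ for all $n\ge5$.

The right-hand side of \eqref{eq:dens} increases for $\omega<0$ and decreases for $\omega>0$. Hence $I=\{g>1/\gamma\}$ is a nondegenerate subinterval of $[0,\gamma]$. We use the crossing argument of \cite{KN}. Let $\varphi$ be convex, and let $l$ be the affine function that agrees with it at the endpoints of $I$. Then $(\varphi-l)(g-1/\gamma)\le0$ on $[0,\gamma]$. The densities $g$ and $1/\gamma$ on $[0,\gamma]$ have the same mean, so $\int_0^\gamma l\,(g-1/\gamma)=0$. Therefore $\E\varphi(V)\le\frac1\gamma\int_0^\gamma\varphi$.

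Choose $\Phi'(s)=(\gamma-|s|)_+$. Then
\[
0\le H(r)\le\frac r\gamma\int_0^\infty(\gamma-rs)_+\,ds=\frac\gamma2=a_1 .
\]

\emph{The case $n\in\{2,3\}$.} From \eqref{eq:dens},
\begin{align*}
n=2:&\quad g(s)=\tfrac{2\sqrt2}\pi\sqrt{1-s^2/2},&\gamma g(0)&=\tfrac{32}{3\pi^2};\\
n=3:&\quad g(s)=\tfrac34\ \ (s\le1),\quad g(s)=\tfrac34s\sqrt{2-s^2}\ \ (s\ge1),&\gamma g(0)&=\tfrac{9(\pi+4)}{64}.
\end{align*}
In both cases $g$ is nonincreasing, $g(\sqrt2)=0$ and $\gamma g(0)<\frac{17}{15}$. Also $g(s_1)\ge\frac8{17}g(0)$ at $s_1=\frac{15}{17}\sqrt2$. For $s\ge0$, choose
\[
\Phi'(s)=\begin{cases}\gamma-s,&s\le1.7\gamma,\\ s-2.4\gamma,&1.7\gamma\le s\le2.4\gamma,\\0,&s\ge2.4\gamma.\end{cases}
\]
Then $0\le\Phi\le\gamma^2/2$ on $[0,\infty)$, and $\Phi\le3\gamma^2/8$ on $[1.5\gamma,\infty)$. Integration by parts gives
\[
H(r)=\int_0^{\sqrt2}\Phi(rs)\,\big(-g'(s)\big)\,ds\ge0 .
\]
If $\sqrt2\,r\le1.7\gamma$, then $H(r)=r(\gamma-r\E V)=a_1(2r-r^2)\le a_1$. Otherwise $rs_1\ge1.5\gamma$, and
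\[
H(r)\le\frac{\gamma^2}2\Big(g(0)-\frac{g(s_1)}4\Big)\le a_1\cdot\frac{15}{17}\,\gamma g(0)<a_1.\qedhere
\]
\end{proof}

\begin{theorem}[The optimal linear formula]\label{thm:linear}
Let $L,\varepsilon>0$. Every linear formula $W$ satisfies
\[
\sup_{f\in L\F_1,\ |\eta|\le\varepsilon}\|W(f+\eta)-\nabla f(0)\|\ \ge\ 2\sqrt{a_0a_1L\varepsilon}.
\]
Equality holds for the GSG over the sphere of radius $\sqrt{a_0\varepsilon/(a_1L)}$.
\end{theorem}

\begin{proof}
The statement about the sphere is contained in Theorem~\ref{thm:lower}. For the lower bound, rescale $f$ and $x$ so that $L=1$ and $\varepsilon=a_1/a_0$. The claimed bound is then $2a_1=\gamma$.

Take $F_u$ and $H$ from Lemma~\ref{lem:hide}, and let
\[
\eta_u(x)=-\frac{H(\|x\|)}{a_0}\,\sgn(u^\top x),\qquad\eta_u(0)=0 .
\]
Then $|\eta_u|\le\varepsilon$, and $u^\top D_r(F_u+\eta_u)=0$ for all $r>0$. By Lemma~\ref{lem:avg}, and because $F_u(0)=0$, we have $\E[U(F_U+\eta_U)(x)]=0$ for every $x$. Integrating against $w$ gives $\E[U^\top W(F_U+\eta_U)]=0$. Since $\nabla F_U(0)=\gamma U$,
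\[
\E\,\|W(F_U+\eta_U)-\nabla F_U(0)\|\ge\E\big[U^\top\big(\nabla F_U(0)-W(F_U+\eta_U)\big)\big]=\gamma.\qedhere
\]
\end{proof}

The test functions do not depend on $W$. So the same lower bound holds for the worst-case expected error of a linear formula drawn at random, independently of the data.

\begin{example}
The optimal constant $2\sqrt{a_0a_1}$ is about $1.748$ in $\R^2$ and $2.004$ in $\R^3$, and it is asymptotic to $2(2n/\pi)^{1/4}$. Central differences with the best step have the constant $\sqrt{2n}$. They are optimal in one variable \cite{Stechkin}, where they coincide with the GSG over a sphere.
\end{example}

\section{The GSG over a convex body}\label{sec:convex}

We now estimate the error for regions that are not optimal. Let $X$ be uniform on a convex body $K$. Let $m=\E X$, and let $\Sigma$ be the covariance matrix, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$. Put
\[
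s^2=\E\|X\|^2=\tr\Sigma+\|m\|^2,\qquad\tau^2=m^\top\Sigma^{-1}m,\qquad q=M^{-1}m=\frac{\Sigma^{-1}m}{1+\tau^2}.
\]
Thus $\tau$ is the distance from the reference point to the centroid, in standard deviations. In this section $c$ and $C$ denote positive absolute constants.

We use two results from convex geometry. The first is the recently proved Kannan--Lov\'asz--Simonovits inequality \cite[Theorem~1.1]{BKL}. After an affine change of variables, it states that
\begin{equation}\label{eq:kls}
\Var g(X)\le C\,\E\|\Sigma^{1/2}\nabla g(X)\|^2
\end{equation}
for every locally Lipschitz $g$. The second is the Carbery--Wright inequality \cite{CW}: a nonzero polynomial $P$ of degree at most two satisfies $\mathbb P(|P(X)|\le\delta\,\E|P(X)|)\le C\sqrt\delta$ for all $\delta>0$.

By the latter, $\ell(X)\ge cn$ and $\|X\|\ge cs$ hold together with probability at least $\frac12$. Theorem~\ref{thm:lower} then gives
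\begin{equation}\label{eq:cs}
\Er_p(K)\ge c\,s^p,\qquad p\in\{1,2\}.
\end{equation}

\begin{theorem}[Error bound ad infinitum over a convex body]\label{thm:convex}
For every convex body and every reference point,
\begin{equation}\label{eq:up}
\Er_1(K)\le s+\tfrac32\|q\|s^2+C\,\|\Sigma\|_F/\sigma_n .
\end{equation}
With $\chi=\sigma_1/\sigma_n$, we have $c\chi^{-1}(s+\|q\|s^2)\le\Er_1(K)\le C\chi(s+\|q\|s^2)$. In particular, if $\Sigma=\sigma^2\id$, then
\begin{equation}\label{eq:ref}
\Er_1(K)\asymp\sigma\Big(\sqrt n+\tau+\frac{n\tau}{1+\tau^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $f\in\F_1$ with $f(0)=0$ and $\nabla f(0)=0$. Put $b=\E\nabla f(X)$ and $\tilde f(x)=f(x)-b^\top x$. Then $\|b\|\le s$ and $|\E\tilde f(X)|\le\frac32s^2$, and
\begin{equation}\label{eq:split}
G_Kf=b+q\,\E\tilde f(X)+M^{-1}\Cov(X,\tilde f(X)).
\end{equation}
Apply \eqref{eq:kls} to $\tilde f$, and then to each component of $\Sigma^{1/2}\nabla\tilde f$, which has mean zero. This gives
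\[
\Var\tilde f(X)\le C\,\E\big\|\Sigma^{1/2}\nabla^2f(X)\Sigma^{1/2}\big\|_F^2\le C\|\Sigma\|_F^2 .
\]
For a unit vector $u$, we have $\Var(u^\top M^{-1}X)\le u^\top M^{-1}u\le\sigma_n^{-2}$. So the last term of \eqref{eq:split} has norm at most $C\|\Sigma\|_F/\sigma_n\le C\chi s$. Both upper bounds follow.

For $f=\|x\|^2/2$, we have $b=m$ and $\E\tilde f(X)=s^2/2-\|m\|^2$. Since $\|q\|\|m\|\le\chi$, \eqref{eq:split} gives $\frac12\|q\|s^2\le\Er_1(K)+C\chi s$. With \eqref{eq:cs}, this proves the lower bound. If $\Sigma=\sigma^2\id$, then $s^2=\sigma^2(n+\tau^2)$ and $\|q\|=\tau/(\sigma(1+\tau^2))$, which gives \eqref{eq:ref}.
\end{proof}

\begin{example}
For a hypercube of side $2$, we have $\sigma^2=\frac13$. At the centre $\tau=0$, and at a vertex $\tau=\sqrt{3n}$. In both cases $\Er_1\asymp\sqrt n$, which is the order of the sampling radius. At the centre of a facet, $\tau=\sqrt3$ and $\Er_1\asymp n$.
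\end{example}

For elongated regions the shape matters more. Part (ii) below answers the bijection question of \cite{HJP} for linear maps.

\begin{proposition}\label{prop:aniso}
\emph{(i)} If the reference point is the centroid, then $c\sqrt{\tr\Sigma}\le\Er_1(K)\le C\|\Sigma\|_F/\sigma_n$. For every $\Sigma$, each bound is attained by some convex body, up to an absolute constant.

\emph{(ii)} Let $\Delta_K=\max_{x\in K}\|x\|$. The ratio $\Er_1(AK)/\Delta_{AK}$ is bounded over all invertible $A$ if and only if $K$ is an ellipsoid centred at the reference point. It is then at most $1$.
\end{proposition}

\begin{proof}
The bounds in (i) follow from \eqref{eq:cs} and \eqref{eq:up}, since $s\le\|\Sigma\|_F/\sigma_n$ when $m=0$. If $K$ is a centred ellipsoid, then \eqref{eq:lin}--\eqref{eq:mix} show that $G_Kf$ is an average of the means of $\nabla f$ over the sets $rK$, $0<r\le1$. Hence $\Er_1(K)\le\E\|X\|\le\sqrt{\tr\Sigma}\le\Delta_K$. This proves that the lower bound in (i) is sharp, and it proves sufficiency in (ii).

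To attain the upper bound in (i), let $b_i=(-1)^i\sigma_i^2/(\sum_{j<n}\sigma_j^4)^{1/2}$ for $i<n$. Consider the convex body
\[
\Big\{(z,y)\in\R^{n-1}\times[-\tfrac12,\tfrac12]:\ \sum_{i<n}\frac{z_i^2}{1+b_iy}\le1\Big\}.
\]
The density of $y$ is proportional to $\prod_i(1+b_iy)^{1/2}$. This product is $\asymp1$, because $|\sum b_i|\le1$ and $\sum b_i^2=1$. Thus $\Var y\asymp1$. The covariance is diagonal, and $\E[z_i^2\mid y]=(1+b_iy)/(n+1)$. Centre the body and rescale its axes so that the variances are $\sigma_1^2,\dots,\sigma_n^2$. Then
\[
\E[X_nX_i^2]=\frac{\sigma_n\sigma_i^2\,b_i\sqrt{\Var y}}{1+b_i\E y}\qquad(i<n).
\]
For $f=\frac12\sum_{i<n}(-1)^ix_i^2$, the last component of $G_Kf$ is therefore at least $c\sum_{i<n}|b_i|\sigma_i^2/\sigma_n\ge c\|\Sigma\|_F/\sigma_n$.

For necessity in (ii), we adapt the characteristic function argument of \cite{Eaton}. We may assume $M=\id$. Let $v$ be a unit vector, let $\xi\perp v$, and let $A=\id-(1-\delta)vv^\top$ with $0<\delta<1$. For $f=\cos(\xi^\top x)$ or $f=\sin(\xi^\top x)$, \eqref{eq:lin} gives $v^\top G_{AK}f=\delta^{-1}v^\top G_Kf$, while $v^\top\nabla f(0)=0$ and $\Delta_{AK}\le\Delta_K$. Letting $\delta\to0$ forces
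\[
\E\big[v^\top X\,(e^{i\xi^\top X}-1)\big]=0 .
\]
So $\E e^{i\xi^\top X}-i\xi^\top m$ is constant on spheres about the origin. Comparing $\xi$ with $-\xi$ gives $|\xi^\top m|\le1$ for all $\xi$, whence $m=0$. Thus $X$ is rotation invariant, and $K$ is a centred ball.
\end{proof}

It remains to decide when the GSG has second-order accuracy.

\begin{proposition}\label{prop:second}
We have $\Er_2(K)<\infty$ if and only if $\E(v^\top X)^3=0$ for all $v$. For a given body this holds for at most one reference point, and for a simplex it holds for none. If it holds and $\Sigma=\sigma^2\id$, then $\Er_2(K)\asymp n\sigma^2$.
\end{proposition}

\begin{proof}
The class $\F_2$ contains all quadratics. So, by Taylor's theorem, the error is finite exactly when $G_K$ annihilates all quadratic forms. This means that all third moments of $X$ vanish. Uniqueness holds because $\E(v^\top X-a)^3$ is strictly decreasing in $a$. For a simplex, uniqueness and affine symmetry leave only the centroid. But a barycentric coordinate has the beta distribution with parameters $1$ and $n$, whose third central moment is positive.

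For the last claim, let $\sigma=1$. By \eqref{eq:kls}, $\Var\|X\|^2\le Cs^2$, so $\E\|X\|^4\le Cs^4$. From
\[
0=\E\big[X\|X\|^2\big]=\Cov(X,\|X\|^2)+s^2m
\]
we get $\|m\|\le C/s$, and hence $s^2\asymp n$. After subtracting a quadratic, $f\in\F_2$ satisfies $|f|\le\|x\|^3/6$ and $\|\nabla f\|\le\|x\|^2/2$. Using \eqref{eq:kls} again,
\[
\|G_Kf\|\le\sqrt{\Var f(X)}+\|m\|\,\E|f(X)|\le Cs^2 .
\]
The matching lower bound is \eqref{eq:cs}.
\end{proof}

\section{Conclusion and future research directions}\label{sec:conc}

The centred ball is the unique best region of a given volume for the GSG, for both classes of functions considered in \cite{HJP}. With noise and a Lipschitz gradient, the GSG over a sphere is the best of all linear formulas. Every convex body with scalar covariance, sampled about its centroid, is within an absolute constant of the ball with the same covariance. Large losses come from elongation, or from a reference point about one standard deviation away from the centroid.

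Some limits of these results should be noted. Theorem~\ref{thm:linear} does not extend to nonlinear procedures. Any two functions of $L\F_1$ that fit noisy values on all of $\R^n$ have gradients within $2\sqrt{2L\varepsilon}$ of each other, as central differences along each direction show. For a Lipschitz Hessian, Corollary~\ref{cor:noise} proves that the sphere is optimal among sampling distributions, but we do not know whether it is optimal among all linear formulas.

A natural next problem comes from constrained optimization, where the sample region must lie in a half-space or an orthant. The optimal shape in that setting is unknown.

\end{document}
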